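# The Price of Partially Revealed Transient Amplitudes in Best-Asymptote Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the $s$th update of run $i$ returns $\mu_i+\beta_is^{-r}$ plus Gaussian noise, with known variance and known $0<r<1/2$, and that at most $T$ updates are available to find the smallest limit $\mu_i$. A recent paper shows that a learner who does not know the amplitudes $\beta_i$ needs $\kappa=(1-r)^2/r^2$ times the budget of one who is told them. We determine how far this lower bound extends when a helper, who sees the amplitudes but not the limits, sends one of $M$ messages. Throughout, sampling may be adaptive, one challenger may be close to the best of the $K$ arms, the other arms keep a fixed margin, and $T\to\infty$ before $K\to\infty$.

At a fixed error level, $o(K)$ bits leave the limiting minimax error unchanged, and this order is sharp. At high confidence, meaning gaps $T^{-1/2}\ll\Delta\ll T^{-r}$, the threshold is instead $K^{1-r}$ bits. Far below it the price in the error exponent remains $\kappa$, and far above it the price tends to one. We find the whole tradeoff up to factors depending only on $r$. For two arms we find the exact price for every $M$; one bit does not lower it at all. Finally, at high confidence, a policy that gives all but $o(T)$ updates to two arms needs $K-O(\log K)$ bits to gain anything. Efficient use of a short message therefore requires continuing to train runs already known to be worse.

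## 1 Introduction

Several training runs compete for a common budget, and the aim is to find the one whose loss will eventually be smallest. In the model of Anonymous (2026), the $s$th pull of arm $i$ yields

$$Y_{i,s}=\mu_i+\beta_is^{-r}+\varepsilon_{i,s},\qquad \varepsilon_{i,s}\overset{\rm iid}{\sim}N(0,\sigma^2),\tag{1}$$

with $r$ and $\sigma$ known. That paper compares a learner who must estimate the amplitudes with one who receives them from an oracle. For $0<r<1/2$, the first learner needs

$$\kappa=\frac{(1-r)^2}{r^2}\tag{2}$$

times as many pulls, under any adaptive rule with a capped budget. This holds for two arms, and for $K$ arms with a single close challenger. There is no price when $r\ge1/2$, so we assume $0<r<1/2$ throughout.

How much can the learner be told before this lower bound fails? The full oracle supplies $K$ real numbers. We let it supply an arbitrary function of the amplitude vector with at most $M$ values, designed jointly with the policy. The limits remain hidden from the helper, so the message cannot name the best arm or its challenger.

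At a fixed error level, a number of bits proportional to $K$ is needed. At high confidence, far fewer suffice. For large $K$, retaining a fraction $\Lambda\in(1/\kappa,1)$ of the oracle's error exponent takes

$$\log_2M\ \asymp_r\ \Xi_K(\Lambda):=K^{1-r}\,\frac{\min\{\Lambda-1/\kappa,\ 1-\Lambda\}^{r}}{1-\Lambda}\tag{3}$$

bits. The saving comes from the early part of each curve. The first fraction $p$ of a run carries a fraction $p$ of its information about the limit, but a fraction $p^{1-2r}$ of its information about the amplitude. Short runs of the losing arms therefore help to decode the message.

**Contributions.** For one close challenger and a capped budget, we prove three results.

1. **An exact two-arm price.** At high confidence, the price with $M$ messages has a closed form. It equals $\kappa$ for $M=2$ and is smaller for $M\ge3$ (Theorem 1).
2. **A linear threshold at fixed error.** As $K\to\infty$, the exact minimax error of Anonymous (2026) survives any $o(K)$ bits about the amplitudes. With $O(K)$ bits one comes within any fixed tolerance of the oracle (Theorem 2).
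3. **A $K^{1-r}$ threshold at high confidence.** A lower bound for all adaptive policies and a matching construction give (3) (Theorem 3). Screening policies need almost $K$ bits (Proposition 1).

**Notation.** We write $\Phi$ for the standard normal distribution function, $e_i$ for the coordinate vectors, and $y_+=\max(y,0)$. Put

$$\lambda=1/\kappa,\qquad \rho=\frac{\sqrt{1-2r}}{1-r},\qquad\text{so that}\quad\rho^2+\lambda=1.$$

An $M$-colouring of a set is a map from it to $\{1,\dots,M\}$.

## 2 Related works

Model (1) appears in Cella et al. (2021), and Takemori et al. (2024) allow several inverse powers. The closest work is Anonymous (2026). Its Theorems 2 and 3 settle the two extremes, no message and full revelation, and its optimal $K$-arm policy discards all but two arms after a sublinear pilot. We know of no earlier bounds between these extremes. Table 1 compares the results.

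**Table 1:** Results for one close challenger and a capped budget.

| | Information on amplitudes | Regime | Conclusion |
|---|---|---|---|
| Anonymous (2026) | none, or all | fixed error | price $\kappa$, or $1$ |
| Theorem 1 | $M$ messages, two arms | high confidence | exact price $\kappa_M$ |
| Theorem 2 | $M$ messages, large $K$ | fixed error | threshold at $K$ bits |
| Theorem 3 | $M$ messages, large $K$ | high confidence | threshold at $K^{1-r}$ bits |

**Statistical positioning.** Sending only the fine digits of a quantity to a receiver who can estimate the coarse ones is the binning idea of Wyner & Ziv (1976). Davies et al. (2021) use a lattice version for distributed averaging. Witsenhausen (1976) connected worst-case side information with graph colouring. Wetterwald et al. (2026) study minimax estimation with a finite-message helper who knows the target parameter, and Khina & Merhav (2023) study a helper who knows the noise. Our helper knows only a nuisance parameter, and the receiver chooses its own observations.

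**Borrowed tools.** Colourings of the line that avoid an interval of distances were studied by Eggleton et al. (1985). Our counting argument is a discrete relative of the volume-expansion bounds for rounding schemes in Vander Woude et al. (2023); see also Dunkelman et al. (2020). Our high-dimensional colouring adapts the spherical cubes of Kindler et al. (2008) and the level-set argument of Alon & Klartag (2009). The lower bound at fixed error is modelled on Yao's (1990) box problem and the multi-instance method for removing advice, as used for example by Chung et al. (2020). We prove the versions that we need. The contribution here is the reduction of adaptive identification to these problems and the sharp prices that follow.

## 3 Identification with a Finite Message

Fix a margin $\eta>0$ and a compact interval $\mathcal B\subset(0,\infty)$ with an interior point $\beta_0$. Let $\mathcal C(\Delta)$ consist of all $(\mu,\beta)\in\mathbb R^K\times\mathcal B^K$ for which there are two arms $a\ne a'$, the *contenders*, with

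$$\mu_{a'}-\mu_a\ge\Delta,\qquad \mu_l-\mu_{a'}\ge\eta\quad(l\ne a,a').$$

This is the one-challenger class of Anonymous (2026), except that the parameters there lie in a ball. The difference does not affect our proofs. The upper bounds use no bound on the parameters, and the lower bounds use only shrinking neighbourhoods of $(0,\beta_0)$ and $(2\eta,\beta_0)$.

A *policy* chooses arms using past observations and a random seed, stops after at most $T$ pulls, and recommends an arm. An *$M$-message procedure* consists of a Borel $M$-colouring of $\mathcal B^K$ and one policy for each colour. The learner runs the policy attached to the colour of $\beta$. Both parts may depend on $T$, $\Delta$ and all known constants.

Let $\mathfrak R_T(K,M)$ be the minimax misidentification probability of such procedures on $\mathcal C(\Delta_T)$, and write

$$\Delta_T=\frac{2\sigma z_T}{\sqrt T}.$$

**Fixed error.** Here $z_T=z>0$ is constant. By Theorem 3 of Anonymous (2026), the limiting error is $\Phi(-z/\sqrt\kappa)$ without a message and $\Phi(-z)$ with the full oracle.

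**High confidence.** Here we fix any sequence with $z_T\to\infty$ and $z_T=o(T^{1/2-r})$. Equivalently, $T^{-1/2}\ll\Delta_T\ll T^{-r}$. The upper and lower *efficiencies* are

$$\overline\Lambda_K(M)=\limsup_{T\to\infty}\frac{-2\log\mathfrak R_T(K,M)}{z_T^2},\qquad 
\underline\Lambda_K(M)=\liminf_{T\to\infty}\frac{-2\log\mathfrak R_T(K,M)}{z_T^2}.\tag{4}$$

They equal $1/\kappa$ without a message and $1$ with the full oracle (Appendix A). At a given gap $z_T^2$ is proportional to the budget, so we call the reciprocal efficiency the *price*.

In both regimes we use normalized amplitudes $x\in\mathbb R^K$, defined by

$$\beta(x)=\beta_0\mathbf 1+\omega_Tx,\qquad \omega_T=\Delta_T\sqrt{1-2r}\,(T/2)^r\longrightarrow0.\tag{5}$$

## 4 The Exact Two-Arm Price

**Theorem 1 (Two arms and $M$ messages).** *In the high-confidence regime, for every $M\ge2$, we have $\underline\Lambda_2(M)=\overline\Lambda_2(M)=1/\kappa_M$, where*

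$$\kappa_M=\begin{cases}\dfrac{\kappa M^2}{\kappa(M-2)^2+4(M-1)},&\kappa(M-2)\le2(M-1),\\[3ex]
\left(\dfrac{\sqrt{\kappa-1}+\sqrt{M(M-2)}}{M-1}\right)^{2},&\kappa(M-2)>2(M-1).\end{cases}\tag{6}$$

*Balanced sampling attains this value. In particular, $\kappa_2=\kappa$ and $\kappa_M<\kappa$ for $M\ge3$.*

*Proof.* See Appendix B.

**Proof roadmap.** Take two instances with opposite best arms whose normalized amplitudes differ by $(w,-w)$. Relative to the oracle, their least squared separation under balanced sampling is

$$\psi(w)=(1-\rho w)_+^2+\lambda w^2=\begin{cases}\lambda+(w-\rho)^2,&w\le1/\rho,\\ \lambda w^2,&w\ge1/\rho.\end{cases}\tag{7}$$

For $w\ge0$, no other allocation does better. The helper must therefore avoid an interval of distances around $\rho$ within each colour. With $M$ colours, the endpoints of that interval can have ratio at most $M-1$.

**Table 2:** The two-arm price, evaluated from (2) and (6).

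| $M$ | 1 | 2 | 3 | 4 | 8 | 16 | 256 |
|---|---|---|---|---|---|---|---|
| $r=0.25$ | 9 | 9 | 5.20 | 3.56 | 1.94 | 1.41 | 1.02 |
| $r=0.40$ | 2.25 | 2.25 | 1.98 | 1.71 | 1.32 | 1.15 | 1.01 |

## 5 Many Arms at a Fixed Error Level

With $K$ arms, the helper does not know which two amplitudes will matter. It can describe every amplitude separately, and at a fixed error level this is optimal in order.

**Theorem 2 (Linear threshold).** *Fix $z_T=z>0$ and $\epsilon>0$. There are $c,C>0$ such that, for all sufficiently large $K$,*

$$\log_2M\le cK\ \Longrightarrow\ \liminf_{T\to\infty}\mathfrak R_T(K,M)\ge\Phi(-z/\sqrt\kappa)-\epsilon,$$

$$\log_2M\ge CK\ \Longrightarrow\ \limsup_{T\to\infty}\mathfrak R_T(K,M)\le\Phi(-z)+\epsilon.$$

*Proof.* See Appendix C.

The lower bound must allow for messages that become informative about the contenders only after other arms have been sampled. The next section shows that this effect is large at high confidence.

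## 6 Many Arms at High Confidence

**Theorem 3 (The $K^{1-r}$ threshold).** *There is an absolute constant $C$ with the following property. For every $\Lambda\in(1/\kappa,1)$ and all $K\ge K_0(r,\Lambda)$, in the high-confidence regime,*

$$\log_2M\le\frac{\sqrt{\kappa-1}}{12\kappa}\,\Xi_K(\Lambda)\ \Longrightarrow\ \overline\Lambda_K(M)\le\Lambda,\tag{8}$$

$$\log_2M\ge C\sqrt\kappa\;\Xi_K(\Lambda)\ \Longrightarrow\ \underline\Lambda_K(M)\ge\Lambda.\tag{9}$$

*Consequently, as $K\to\infty$, the price tends to $\kappa$ if $\log M=o(K^{1-r})$, and to one if $K^{r-1}\log M\to\infty$.*

*Proof.* See Appendix D.

**Proof roadmap.** Change every losing arm's normalized amplitude by a small multiple of $K^{-r}$. Under any allocation, this adds little to the separation between two instances. Each colour class must therefore avoid the harmful differences even after it is thickened by that amount. Thickening one pair of coordinates enlarges the class by a factor $1+\Omega(K^{-r})$, and there are $\lfloor K/2\rfloor$ pairs. This gives (8).

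For (9), spread a fixed fraction of the budget evenly over all arms. Two amplitude vectors that remain confusable are then within Euclidean distance $O(K^{1/2-r})$, and they differ by at least a constant in some coordinate. All such pairs can be separated with $\exp\{O(\sqrt K\cdot K^{1/2-r})\}$ colours. Using several scales gives the dependence on $\Lambda$.

Call a sequence of procedures *screening* if, under every message, the number of pulls outside the two most-pulled arms is almost surely bounded by a deterministic $o(T)$. The optimal policy of Anonymous (2026) has this form.

**Proposition 1 (Screening needs almost $K$ bits).** *If $M<\binom{K}{\lfloor K/2\rfloor}$, every screening sequence of $M$-message procedures has high-confidence efficiency at most $1/\kappa$.*

*Proof.* See Appendix E.

## 7 Limitations and Conclusion

For one close challenger, the price $\kappa$ persists under $o(K)$ bits of amplitude information at fixed error and under $o(K^{1-r})$ bits at high confidence. Neither order can be increased.

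We assume Gaussian noise, known $r$ and $\sigma$, a fixed margin, and a capped budget. The message may depend on the budget and the gap. The colouring behind (9) is obtained by a probabilistic argument, and we do not claim that it can be decoded efficiently. We have not determined the leading constant in (3), or the threshold when $K$ and the confidence level grow together.

## A Reduction to Colouring

We regard a policy as a function of its seed and the table $(Y_{i,s})_{i\le K,\,s\le T}$. All laws of this table are mutually absolutely continuous, so almost-sure constraints hold under every parameter. If arm $i$ is pulled $N_i$ times, the normalized counts $P_i=2N_i/T$ form a point of

$$\mathcal S_K=\Big\{p\in[0,\infty)^K:\ \sum_ip_i\le2\Big\}.$$

Lemmas 2 and 4 concern the high-confidence regime.

### A.1 Separation under a fixed allocation

**Lemma 1.** *Fix $p\in(0,\infty)^K$ and observe the first $\lfloor p_iT/2\rfloor$ entries of each arm $i$. Two parameters that differ by $(\Delta_Tu,\omega_Tv)$ give Gaussian laws at squared Mahalanobis distance $(4+o(1))z_T^2Q_p(u,v)$, where the $o(1)$ is uniform in $(u,v)$ and*

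$$Q_p(u,v)=\frac12\sum_i\left\{p_i(u_i+\rho p_i^{-r}v_i)^2+\lambda p_i^{1-2r}v_i^2\right\}.$$

*The minimum of $Q_p(u,v)$ over $u$ with $u_2-u_1\ge2$ is*

$$E(p,v)=\frac{p_1p_2}{2(p_1+p_2)}\left(2-\rho p_1^{-r}v_1+\rho p_2^{-r}v_2\right)_+^2+\frac\lambda2\sum_ip_i^{1-2r}v_i^2.\tag{10}$$

*This function extends continuously to $p\in[0,\infty)^K$, with first term zero when $p_1p_2=0$.*

*Proof.* Put $n=T/2$. The means of $Y_{i,s}$ differ by $\Delta_T\{u_i+v_i\sqrt{1-2r}\,(s/n)^{-r}\}$. By Riemann summation, the Gram matrix of the two regressors inside the braces, divided by $n$, converges to

$$\begin{pmatrix}p_i&\rho p_i^{1-r}\\ \rho p_i^{1-r}&p_i^{1-2r}\end{pmatrix}.\tag{11}$$

This matrix is positive definite, and $n\Delta_T^2/\sigma^2=2z_T^2$. Completing the square gives the first claim.

With $y_i=u_i+\rho p_i^{-r}v_i$, the constraint becomes $y_2-y_1\ge2-\rho p_1^{-r}v_1+\rho p_2^{-r}v_2$. Minimizing $\frac12\sum_ip_iy_i^2$ gives (10). Continuity follows from

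$$\sqrt{\frac{p_1p_2}{p_1+p_2}}\;p_i^{-r}\le\min(p_1,p_2)^{1/2-r},\qquad i=1,2.\qquad\square$$

Arms 1 and 2 play the contenders in (10). For other contenders we renumber the arms.

### A.2 Lower bound for adaptive policies

**Lemma 2.** *Fix $x,x'\in\mathbb R^K$, a compact set $\mathcal S\subset\mathcal S_K$, and $\Lambda>\max_{p\in\mathcal S}E(p,x-x')$. There are $h>0$ and $C_0<\infty$ such that the following holds for all large $T$. Let a policy have normalized counts within sup-distance $h$ of $\mathcal S$ almost surely. Then it has error at least $\Phi(-z_T\sqrt\Lambda-C_0)$ on some instance of $\mathcal C(\Delta_T)$ with amplitudes $\beta(x)$ or $\beta(x')$.*

*Proof.* Put $v=x-x'$. Choose $h$ so that $E(p,v)<\Lambda$ for all nonnegative $p$ within $2h$ of $\mathcal S$. The rounded counts $\bar P_i=h(1+\lfloor P_i/h\rfloor)$ are positive, and the vector $\bar P$ takes at most $G=(1+2/h)^K$ values.

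Run the policy under the law $\mathbb P_0$ with limits $\mu^0=(0,0,2\eta,\dots,2\eta)$ and amplitudes $\beta((x+x')/2)$. Its recommendation $\hat a$ always differs from 1 or from 2. Hence there are $\bar p$ and $a\in\{1,2\}$ such that

$$A=\{\bar P=\bar p,\ \hat a\ne a\}\quad\text{satisfies}\quad\mathbb P_0(A)\ge\frac1{2G}.$$

Let $u$ attain $E(\bar p,v)$, and consider the instances

$$\theta_1=(\mu^0+\Delta_Tu/2,\ \beta(x)),\qquad\theta_2=(\mu^0-\Delta_Tu/2,\ \beta(x')).$$

The pair $(\bar p,u)$ comes from a finite list that does not depend on $T$. Since $\Delta_T$ and $\omega_T$ tend to zero, both instances belong to $\mathcal C(\Delta_T)$ for large $T$. Arm $a$ is best under $\theta_a$, so $A$ is an error event there.

The event $A$ is determined by the seed and the first $\lfloor\bar p_iT/2\rfloor$ entries of each arm: if the policy asks for a later entry, $A$ fails. On these entries, Lemma 1 puts $\theta_a$ at Mahalanobis distance at most $z_T\sqrt\Lambda$ from $\mathbb P_0$ for large $T$. The Neyman–Pearson lemma gives

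$$\mathbb P_{\theta_a}(A)\ge\Phi\left(\Phi^{-1}\!\left(\tfrac1{2G}\right)-z_T\sqrt\Lambda\right).\qquad\square$$

Call $(x,x')$ *$\Lambda$-confusable* if $\max_{p\in\mathcal S_K}E(p,x-x')<\Lambda$ for some numbering of the arms. A finite set has finitely many pairs, and its image under $\beta(\cdot)$ lies in $\mathcal B^K$ for large $T$. Since $z_T\to\infty$, Lemma 2 gives the following.

**Corollary 1.** *If every $M$-colouring of some finite $X\subset\mathbb R^K$ contains a $\Lambda$-confusable pair of one colour, then $\overline\Lambda_K(M)\le\Lambda$.*

**Lemma 3.** *Suppose that $v_1=-v_2=w\ge0$ and $|v_l|\le\epsilon$ for $l\ge3$. Then, for all $p\in\mathcal S_K$,*

$$E(p,v)^{1/(2r)}\le\psi(w)^{1/(2r)}+K\epsilon^{1/r}.$$

*Proof.* By continuity we may take $p>0$. Put $t=(p_1+p_2)/2\le1$. The arithmetic–geometric mean inequality and Jensen's inequality give

$$\frac{p_1p_2}{2(p_1+p_2)}\le\frac t4,\qquad p_1^{-r}+p_2^{-r}\ge2t^{-r},\qquad p_1^{1-2r}+p_2^{1-2r}\le2t^{1-2r}.$$

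The contenders therefore contribute at most

$$t^{1-2r}\{(t^r-\rho w)_+^2+\lambda w^2\}\le t^{1-2r}\psi(w)$$

to (10). By concavity, the other arms contribute at most

$$\tfrac\lambda2\epsilon^2K^{2r}(2-2t)^{1-2r}\le(1-t)^{1-2r}\epsilon^2K^{2r}.$$

Add the two bounds and apply Hölder's inequality with exponents $1/(1-2r)$ and $1/(2r)$. $\square$

### A.3 From a colouring to a procedure

**Lemma 4.** *Let $p=(t,t,p_0,\dots,p_0)\in\mathcal S_K$ with $0<p_0\le t$, and let $\Lambda>0$. Suppose that a Borel $M$-colouring of $\mathbb R^K$ satisfies $E(p,x-x')\ge\Lambda$ for all $x,x'$ of the same colour and every numbering of the arms. Then $\underline\Lambda_K(M)\ge\Lambda$.*

*Proof.* The helper sends the colour of the normalized amplitude vector. The learner pulls each arm $\lfloor p_0T/2\rfloor$ times and selects the two smallest least-squares intercepts. It extends these two arms to $\lfloor tT/2\rfloor$ pulls each. The intercept errors are centred Gaussians with variance $O(1/T)$, whatever the parameters. Hence the selected arms are the contenders except with probability $e^{-\Omega(T)}$.

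Number the selected arms 1 and 2. Let $\mathcal V_\pm$ be the sets of mean vectors of all collected observations, over parameters that have the announced colour and satisfy $\pm(\mu_2-\mu_1)\ge\Delta_T$. Recommend arm 1 if the data are closer to $\mathcal V_+$ than to $\mathcal V_-$, and arm 2 otherwise.

Both sets lie in one subspace of dimension $2K$. By Lemma 1, they are at distance at least $(2-o(1))\sigma z_T\sqrt\Lambda$. After a correct selection, an error forces the projection of the noise onto this subspace to have norm at least half that distance. For the true contenders, this last event concerns a deterministic part of the table. Thus

$$\mathfrak R_T(K,M)\le e^{-\Omega(T)}+\mathbb P\{\chi^2_{2K}\ge(1-o(1))\Lambda z_T^2\}.$$

The claim follows because $z_T\to\infty$ and $z_T^2=o(T)$. $\square$

For this allocation, put $w=(v_1-v_2)/2$. Since $v_1^2+v_2^2\ge2w^2$, formula (10) gives

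$$E(p,v)\ge t\,\psi(wt^{-r})+V,\qquad V:=\frac\lambda2p_0^{1-2r}\sum_{l\ge3}v_l^2.\tag{12}$$

In particular $E(p,v)\ge t\lambda$, while $E(p,0)=t$. Letting $t\uparrow1$, the procedure above attains efficiency $\lambda$ without a message and $1$ with revealed amplitudes. Lemmas 2 and 3 give the matching upper bounds, with $v=\rho(e_1-e_2)$ and $v=0$ respectively.

## B Proof of the Two-Arm Price

By (7), $\psi$ decreases strictly up to $\rho$ and increases strictly afterwards. We first find $\ell$ with

$$0<\ell\le\rho\le(M-1)\ell,\qquad\psi(\ell)=\psi((M-1)\ell)=1/\kappa_M.\tag{13}$$

If $\kappa(M-2)\le2(M-1)$, take $\ell=2\rho/M$. The condition is equivalent to $(M-1)\ell\le1/\rho$. Both values of $\psi$ then equal $\lambda+\rho^2(1-2/M)^2=1/\kappa_M$.

Otherwise, take $\ell=\{\rho+\sqrt{\lambda M(M-2)}\}^{-1}$. The condition now reads $(\kappa-1)(M-2)>M$, which gives $(M-1)\ell>1/\rho$ and $\ell<\rho$. Substitution shows that $1-2\rho\ell+\ell^2=\lambda(M-1)^2\ell^2=1/\kappa_M$.

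In both cases $\ell<\rho$ when $M\ge3$, so $\kappa_M<\kappa$.

**Attainment.** Colour $x$ by $\lfloor(x_1-x_2)/(2\ell)\rfloor$ modulo $M$. If $v$ is the difference of two points of one colour, then $w=(v_1-v_2)/2$ satisfies $|w|<\ell$ or $|w|>(M-1)\ell$. Hence $\psi(\pm w)\ge1/\kappa_M$. Apply (12) and Lemma 4 with $t=1$.

**Converse.** Let $\Lambda>1/\kappa_M$. Choose an integer $m$ so large that $\psi<\Lambda$ on $[\ell,(M-1+1/m)\ell]$, and put

$$X=\{j(\ell/m)(1,-1):\ j=0,\dots,Mm\}.$$

By Lemma 3 with $\epsilon=0$, two points are $\Lambda$-confusable if their indices differ by a number in $[m,(M-1)m+1]$.

Suppose that an $M$-colouring has no such pair of one colour. For $1\le j\le m$, the indices $j+m,\dots,j+(M-1)m$ have $M-1$ distinct colours. Both $j-1$ and $j$ must avoid all of them, so $j-1$ and $j$ have the same colour. It follows that $0$ and $m$ have the same colour, a contradiction. Corollary 1 gives $\overline\Lambda_2(M)\le\Lambda$, and we let $\Lambda\downarrow1/\kappa_M$. $\square$

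## C Proof of the Linear Threshold

### C.1 Lower bound

We use one result of Anonymous (2026), established in the proof of its Theorem 6, equations (188)–(190).

**Fact 1.** *For all $z,\epsilon>0$ there are independent bounded random variables $\xi_0,\xi_1,\xi_2$, with laws not depending on $T$, that have the following property. Let $\mathsf s$ be an independent uniform sign, and set*

$$\mu_1=\frac{\xi_0-\mathsf s\sigma z}{\sqrt T},\qquad\mu_2=\frac{\xi_0+\mathsf s\sigma z}{\sqrt T},\qquad\beta_i=\beta_0+\xi_iT^{r-1/2}.$$

*For all large $T$, every randomized two-arm policy with at most $T$ pulls has Bayes error at least $e_*:=\Phi(-z/\sqrt\kappa)-\epsilon$.*

Let $\Pi$ be the law of $(\xi_1,\xi_2)$, and let $\bar\xi$ bound $|\xi_1|$ and $|\xi_2|$. Fix an $M$-message procedure with worst-case error $R$.

**Boxes.** Split the arms into $d=\lfloor K/2\rfloor$ pairs. A leftover arm receives the parameter $(2\eta,\beta_0)$, and its observations are treated as part of the seed. Independently for each pair $i$, draw amplitudes using $\xi^{(i)}\sim\Pi$. Then draw a table of $T$ observations per arm, with both limits equal to $2\eta$. *Box $i$* contains these amplitudes and this table. Its *label* $Z_i$ consists of the first $\lfloor\delta T\rfloor$ observations of each of its arms.

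Comparing with the law of the label at $\xi^{(i)}=0$ bounds the mutual information:

$$I(\xi^{(i)};Z_i)\le\frac{\bar\xi^2T^{2r-1}}{\sigma^2}\sum_{s\le\delta T}s^{-2r}\le\frac{\bar\xi^2\delta^{1-2r}}{\sigma^2(1-2r)}.$$

Let $D_i$ be the total variation distance between $\Pi$ and the law of $\xi^{(i)}$ given $Z_i$. By Pinsker's inequality we may fix $\delta\in(0,1)$, independently of $K$ and $T$, so that $\mathbb ED_i\le\epsilon$.

**Trials.** Keep the boxes fixed and perform $J=\lfloor\epsilon d/(1+1/\delta)\rfloor$ trials. Trial $j$ independently draws a uniform pair $I_j$, a sign, a copy of $\xi_0$, a seed, and fresh noise for that pair. The arms of pair $I_j$ receive the limits in Fact 1 and the amplitudes in their box. All other arms return the entries of their stored tables.

Let $F_{j,\nu}$ indicate that the policy for message $\nu$ errs in trial $j$, and let $\hat\nu$ be the message actually sent. For large $T$, each trial on its own is a valid experiment from $\mathcal C(\Delta_T)$. Therefore $\mathbb EF_{j,\hat\nu}\le R$.

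**A fixed message.** Fix $\nu$ and run its policy in every trial. Say that trial $j$ *opens* box $I_j$ and every box that it reads beyond the label. A trial opens at most $1+1/\delta$ boxes, so at most $\epsilon d$ are ever opened. Let $\mathcal G_j$ be generated by all labels, the random draws of the first $j$ trials, and the full contents of the boxes those trials opened.

Which boxes are opened depends only on information already revealed. Given $\mathcal G_{j-1}$, the unopened boxes are therefore independent, each with its conditional law given its own label. Condition also on $I_j=i$, where box $i$ is unopened. The other boxes now serve only as independent randomization. The policy thus acts on pair $i$ as a two-arm policy, under a prior within total variation distance $D_i$ of the prior in Fact 1. Averaging over $I_j$ gives

$$\mathbb E[F_{j,\nu}\mid\mathcal G_{j-1}]\ge e_*-\epsilon-\frac1d\sum_iD_i.\tag{14}$$

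**Removing the message.** Put $S_\nu=\sum_{j\le J}(\mathbb E[F_{j,\nu}\mid\mathcal G_{j-1}]-F_{j,\nu})$, using the filtration belonging to $\nu$. Hoeffding's lemma gives $\mathbb Ee^{yS_\nu}\le e^{y^2J/8}$ for all real $y$. Hence $\mathbb E\max_\nu S_\nu\le\sqrt{J\log M/2}$. The right side of (14) does not depend on $\nu$, so

$$R\ge\frac1J\,\mathbb E\sum_jF_{j,\hat\nu}\ge\Phi(-z/\sqrt\kappa)-3\epsilon-\sqrt{\frac{\log M}{2J}}.$$

For large $K$, the number $J$ is at least a fixed positive multiple of $K$. Rescaling $\epsilon$ proves the first implication of Theorem 2.

### C.2 Upper bound

For an integer $m\ge3$, send $\lfloor mx_i\rfloor$ modulo $m^2$ for every arm. This uses $m^{2K}$ messages. A pilot of $\lceil\sqrt T\rceil$ pulls per arm finds the contenders with probability $1-o(1)$. Extend both to a common deterministic length $(1-o(1))T/2$.

By (11), the least-squares estimate $\hat x_i$ of a contender is Gaussian with mean $x_i$ and variance tending to $\kappa/(2z^2)$. The values of $\lfloor mx_i\rfloor/m$ allowed by the message are spaced $m$ apart. The one nearest to $\hat x_i$ is therefore correct unless $|\hat x_i-x_i|\ge m/2-1$.

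Subtract the decoded transients and compare sample means. With the correct decoded values, each mean has bias between $0$ and $(\rho+o(1))\Delta_T/m$. A union bound gives

$$\limsup_T\mathfrak R_T(K,m^{2K})\le\Phi\big(-z(1-1/m)\big)+4\Phi\big(-(m/2-1)z\sqrt{2\lambda}\big).$$

The right side does not depend on $K$ and tends to $\Phi(-z)$ as $m\to\infty$. $\square$

## D Proof of the $K^{1-r}$ Threshold

Throughout, $\gamma=\min\{\Lambda-\lambda,1-\Lambda\}<1/2$, so that $\Xi_K(\Lambda)=K^{1-r}\gamma^r/(1-\Lambda)$.

### D.1 Lower bound

**Lemma 5.** *Let $m$ be a positive integer. Suppose that $A\subset\{1,\dots,L\}^d$ contains no $y,y'$ such that, for some $i$, we have $y_i-y_i'=m$ and $|y_l-y_l'|\le1$ for all $l\ne i$. Then $|A|\le(L+1)^d(1+1/m)^{-d}$.*

*Proof.* Put $A_0=A$ and $A_i=A_{i-1}+\{0,e_i\}$. If two points of $A_{i-1}$ differed by $me_i$, they would come from an excluded pair in $A$. So every maximal run of consecutive points of $A_{i-1}$ in direction $i$ has at most $m$ points. Passing to $A_i$ adds one new point for each run, whence $|A_i|\ge(1+1/m)|A_{i-1}|$. Finally, $A_d\subset\{1,\dots,L+1\}^d$. $\square$

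Set

$$w=\min\Big\{\rho,\ \frac{2(1-\Lambda)}\rho\Big\},\qquad\epsilon_*=\sqrt\lambda\,\Big(\frac\gamma K\Big)^r,\qquad m=\Big\lceil\frac w{\epsilon_*}\Big\rceil,\qquad\epsilon=\frac wm\le\epsilon_*.$$

Since $\psi(\rho)=\lambda$ and $\psi(y)\le1-\rho y$ on $[0,\rho]$, we have $\lambda\le\psi(w)\le\Lambda-\gamma$. The mean value theorem gives

$$\Lambda^{1/(2r)}-\psi(w)^{1/(2r)}>\lambda^{1/(2r)}\gamma\ge K\epsilon^{1/r}.\tag{15}$$

Let $d=\lfloor K/2\rfloor$ and

$$X=\Big\{\epsilon\sum_{i\le d}y_i(e_{2i-1}-e_{2i}):\ y\in\{1,\dots,L\}^d\Big\}.$$

A pair of the kind excluded in Lemma 5 differs by $(w,-w)$ on arms $2i-1$ and $2i$, and by at most $\epsilon$ on every other arm. By Lemma 3 and (15), it is $\Lambda$-confusable.

Some colour class has at least $L^d/M$ points. If $M<(1+1/m)^d$ and $L$ is large, Lemma 5 shows that this class contains such a pair. Corollary 1 then gives $\overline\Lambda_K(M)\le\Lambda$.

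For large $K$ we have $\epsilon_*\le w$ and $d>K/3$. Therefore

$$d\log_2(1+1/m)\ge\frac dm>\frac{K\epsilon_*}{6w}\ge\frac{\rho\sqrt\lambda}{12}\,\Xi_K(\Lambda).$$

Since $\rho\sqrt\lambda=\sqrt{\kappa-1}/\kappa$, this proves (8). $\square$

### D.2 A colouring of Euclidean space

**Lemma 6.** *There is an absolute constant $C_1$ such that, whenever $0<\ell\le R\le\ell\sqrt K/4$, some Borel colouring of $\mathbb R^K$ with at most $2^{C_1\sqrt KR/\ell}$ colours has the following property. Any two points of one colour with $\|x-x'\|_2\le R$ satisfy $\|x-x'\|_\infty\le\ell$.*

*Proof.* Rescale so that $\ell=3$, and put $R'=R+1$. Then $4\le R'\le4R/3\le\sqrt K$. Let $B$ be the closed Euclidean ball of radius $R'$ about the origin, and let $H=e^{7R'\sqrt K}$.

*Step 1: a set $U\subset[-1,1]^K$ of positive volume with $\operatorname{vol}(U+B)\le H\operatorname{vol}(U)$.* Define

$$f_1(y)=(1-|y|)_+^2,\qquad f(x)=\prod_if_1(x_i),\qquad f^*(x)=\max_{b\in B}f(x+b).$$

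With $\tau=\sqrt K/R'\ge1$ and $g(y)=\sup_{b\in\mathbb R}f_1(y+b)e^{-\tau b^2}$, we have

$$f^*(x)\le e^{\tau R'^2}\prod_ig(x_i).$$

If $|y|\le1$, the Cauchy–Schwarz inequality gives

$$f_1(y+b)\le(1-|y|+|b|)^2\le(f_1(y)+1/\tau)(1+\tau b^2),$$

so $g(y)\le f_1(y)+1/\tau$. If $|y|=1+a$ with $a>0$, a nonzero value requires $|b|=a+b'$ with $b'>0$. That value is at most $b'^2e^{-\tau b'^2-\tau a^2}\le e^{-a^2}/\tau$. Since $\int f_1=2/3$,

$$\int g\le\frac23+\frac{2+\sqrt\pi}\tau\le\Big(1+\frac6\tau\Big)\int f_1.$$

Consequently $\int f^*\le e^{\tau R'^2+6K/\tau}\int f=H\int f$. For $0<\theta<1$ we have $\{f^*\ge\theta\}=\{f\ge\theta\}+B$. Integrating the volumes over $\theta$ shows that some level set $U=\{f\ge\theta\}$ has the required property.

*Step 2: the colouring.* Put $W=U+B$, $q=\lceil\sqrt K\rceil$ and $L=2q+3$. Take a Poisson process of intensity $1/\operatorname{vol}(W)$ on $[0,L)^K$ and extend it periodically. Call a grid point $y\in q^{-1}\mathbb Z^K$ *captured* if $y-W$ contains exactly one point of the process and that point lies in $y-U$. The set $W$ has sup-diameter less than $L$. The capture probability is therefore

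$$e^{-1}\frac{\operatorname{vol}(U)}{\operatorname{vol}(W)}\ge\frac1{eH}.$$

Suppose that $y$ and $y'$ are captured and $\|y-y'\|_2\le R'$. The process point in $y-U$ also lies in $y'-W$. It is thus the unique point there, and so it lies in $y'-U$. Hence $\|y-y'\|_\infty\le2$.

There are $(qL)^K$ grid points modulo the period. Take $1+\lceil eHK\log(qL)\rceil$ independent processes. By a union bound, with positive probability every grid point is captured by at least one of them. Fix such an outcome, and colour each grid point by the first process that captures it.

Give each $x\in\mathbb R^K$ the colour of the grid point obtained by rounding its coordinates down. Rounding changes a difference $x-x'$ by at most $1/q$ per coordinate, hence by at most $1$ in both norms. Two points of one colour at Euclidean distance at most $R$ are therefore at sup-distance at most $3$. The logarithm of the number of colours is $7R'\sqrt K+O(\log K)=O(R\sqrt K)$. $\square$

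### D.3 Upper bound

Use the allocation of Lemma 4 with $t=1-\gamma/2>3/4$ and $p_0=\gamma/K$. Define

$$\ell_j=2^{j-2}(1-\Lambda),\qquad R_j=3\sqrt\kappa\;2^{j/2}\gamma^rK^{1/2-r}\qquad(0\le j\le J),$$

where $J$ is the least index with $\ell_J\ge1/4$. Take $K$ so large that $\gamma^{2r}K^{1-2r}\ge1$ and $\ell_j\le R_j\le\ell_j\sqrt K/4$ for every $j\le J$.

We claim that

$$E(p,v)<\Lambda\quad\Longrightarrow\quad\|v\|_\infty>\ell_j\ \text{ and }\ \|v\|_2\le R_j\ \text{ for some }j\le J.\tag{16}$$

Suppose that $E(p,v)<\Lambda$. Apply (12) first with $\psi\ge\lambda$ and then with $\psi(y)\ge1-2\rho y$. This gives

$$V<\Lambda-t\lambda\le2(\Lambda-\lambda),\qquad V+\frac{1-\Lambda}2<2\|v\|_\infty.\tag{17}$$

In particular $\|v\|_\infty>\ell_0$. Let $j\le J$ be the largest index with $\|v\|_\infty>\ell_j$. If $j<J$, then $V<2\ell_{j+1}=4\ell_j$. If $j=J$, then $V<1\le4\ell_j$. Together with the first inequality in (17), this yields $V\le2^{j+1}\gamma$.

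Formula (10) also gives $v_1^2+v_2^2\le2\kappa t^{2r-1}\le3\kappa$. Therefore

$$\|v\|_2^2\le3\kappa+2\kappa p_0^{2r-1}V\le3\kappa+2^{j+2}\kappa\gamma^{2r}K^{1-2r}\le R_j^2,$$

which proves (16).

Now colour each point by the tuple of its colours from Lemma 6 for the pairs $(\ell_j,R_j)$, $0\le j\le J$. The conclusion of (16) is unchanged by renumbering the arms, and it cannot hold for the difference of two points with the same tuple. Lemma 4 thus gives efficiency at least $\Lambda$. The number of bits is at most

$$C_1\sqrt K\sum_{j\le J}\frac{R_j}{\ell_j}\le12C_1\sqrt\kappa\;\Xi_K(\Lambda)\sum_{j\ge0}2^{-j/2}.$$

This proves (9). The last assertion of Theorem 3 follows by applying (8) with $\Lambda$ arbitrarily close to $\lambda$ and (9) with $\Lambda$ arbitrarily close to $1$. $\square$

## E Proof of the Screening Bound

Let $X$ be the set of vectors in $\{0,\rho\}^K$ with exactly $\lfloor K/2\rfloor$ nonzero coordinates. Since $M<|X|$, two distinct members receive the same message. They have equally many nonzero coordinates. After renumbering, their difference therefore satisfies $v_1=-v_2=\rho$ and $|v_l|\le\rho$ for all $l$.

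Let $\mathcal S$ consist of the points of $\mathcal S_K$ with at most two nonzero coordinates, and take $p\in\mathcal S$. If $p_1p_2>0$, the other arms contribute nothing to (10), and Lemma 3 gives $E(p,v)\le\psi(\rho)=\lambda$. If $p_1p_2=0$, the first term of (10) vanishes. Concavity gives $\sum_ip_i^{1-2r}\le2$, so $E(p,v)\le\lambda\rho^2\le\lambda$.

The normalized counts of a screening sequence lie within $o(1)$ of $\mathcal S$. Lemma 2 therefore applies, for every $\Lambda>\lambda$, to each of the finitely many pairs of distinct members of $X$. The efficiency is at most $\lambda=1/\kappa$. $\square$
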